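# A Short Proof of the Convergence Rate of Safe Lower Bounds in First-Order Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch and bound can discard a node only on the strength of a valid lower bound, and the iterates of a first-order method do not supply one directly. Pivi, Liu, and Lodi recently built two such bounds from a single Condat–Vũ step and proved that their errors are controlled by the fixed-point residual. Their proof passes through three lemmas on conjugate Bregman terms. We give a direct proof. One bound is the minimum of a tangent model of the Lagrangian over a compact set, and the other is at least the minimum of the same model over a ball. A single chain of inequalities compares this model with the optimal value. It yields the theorem under the original hypotheses, with the same linear term and no quadratic term.

## 1 Introduction

Sparse regression, facility location, and portfolio selection all lead to mixed-integer convex programs. Branch and bound (BnB) solves such a program through many node relaxations of the form

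$$
\inf_{\beta\in\mathbb R^p}\; P(\beta):=f(A\beta)+g(\beta)+h(K\beta),
\tag{1}
$$

where $f$ is a smooth loss, $g$ is a regularizer, and $h$ encodes the constraints. First-order methods make each iteration on Problem (1) cheap, but their dual iterates are usually infeasible and so cannot justify pruning.

Pivi, Liu, and Lodi [12] offer two remedies: repair one dual variable, or pay a penalty for the violated dual constraint. Their main theorem states that both results are valid lower bounds and that both errors vanish at least as fast as the fixed-point residual. To prove it, they express each error through Bregman terms of $f^*$, $g^*$, and $h^*$. They then estimate these terms and the constraint violation separately.

This splitting can be avoided. The violation is the slope of an affine function lying below the Lagrangian, and the infeasible dual objective is its intercept. Keeping the two together, we bound this function from below at an arbitrary point. The two halves of the theorem are then two choices of that point.

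This note contributes the following.

1. We prove Theorem 1 of [12] in full, using only textbook convex analysis. The proof needs no Bregman decomposition, no bound on the norm of the violation, and no three-point identity.
2. As by-products, we drop the quadratic term of that theorem and show by an example that its linear term cannot be improved.

## 2 Related Works

**Safe Lower Bounds.** Neumaier and Shcherbina [11] derive rigorous bounds for linear programs by bounding the dual residual over a box. The two bounds studied here, and the theorem about them, are due to Pivi, Liu, and Lodi [12]. Theirs is the only earlier proof we know. We use none of their lemmas.

**One-step Gap Estimates.** The algorithm is that of Condat [3] and Vũ [14]. Reading a primal-dual step as a subgradient inclusion in the metric $M$ below goes back to He and Yuan [7]. Estimates of the Lagrangian gap appear in Chambolle and Pock [2] and Davis [4].

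The closest arguments to ours are those of Lu and Yang. They bound a last-iterate gap by convexity, Cauchy–Schwarz, and the triangle inequality [8, Corollary 1], and they absorb linearization errors into the metric [9, Theorem 2]. We borrow both moves. These gap estimates concern the true Lagrangian, whereas the safe bounds are built from a function below it. Our observation is that the same calculation controls that smaller function.

**Affine Minorants.** Certifying accuracy by minimizing an affine minorant over a bounded set is classical; see Nemirovski, Onn, and Rothblum [10]. For unconstrained minimization, Grimmer and Wang [6] show that objective guarantees carry over to such certificates at the same rate. Dünner et al. [5] build certificates on the equivalence between a Lipschitz conjugate and a bounded domain. That equivalence explains why a ball appears in our proof.

## 3 Preliminaries

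### 3.1 Node Relaxation and Saddle Points

Let $f:\mathbb R^n\to\mathbb R$ be convex with an $L_f$-Lipschitz gradient, and let $g$ and $h$ be proper, closed, and convex. In [12], $K$ is a stack of identity matrices and $h$ is a sum of indicator functions. We do not need this structure. The Lagrangian of Problem (1) is

$$
\mathcal L(\beta,\nu):=f(A\beta)+g(\beta)+\langle\nu,K\beta\rangle-h^*(\nu),
$$

where $*$ denotes the Fenchel conjugate. An *optimal solution* is a saddle point $z^\star=(\beta^\star,\nu^\star)\in\operatorname{dom}g\times\operatorname{dom}h^*$. That is, $\beta^\star$ minimizes $\mathcal L(\cdot,\nu^\star)$ and $\nu^\star$ maximizes $\mathcal L(\beta^\star,\cdot)$.

### 3.2 The Condat–Vũ Step

For step sizes $\sigma,\tau>0$, the map $T(\beta,\nu)=(\beta^+,\nu^+)$ and its metric are

$$
\begin{aligned}
\beta^+&=\operatorname{prox}_{\sigma g}\big(\beta-\sigma(A^\top\nabla f(A\beta)+K^\top\nu)\big),\\
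\nu^+&=\operatorname{prox}_{\tau h^*}\big(\nu+\tau K(2\beta^+-\beta)\big),
\end{aligned}
\qquad
M:=\begin{bmatrix}\sigma^{-1}I&-K^\top\\-K&\tau^{-1}I\end{bmatrix}.
$$

Write $\langle y,z\rangle_M:=y^\top Mz$, $\|z\|_M^2:=\langle z,z\rangle_M$, and $s:=\sigma^{-1}-\tau\|K\|_2^2$. Completing the square gives

$$
\|(a,b)\|_M^2=\sigma^{-1}\|a\|_2^2-\tau\|Ka\|_2^2+\tau^{-1}\|b-\tau Ka\|_2^2\;\ge\; s\|a\|_2^2 .
\tag{2}
$$

The same identity shows that $M$ is positive definite when $s>0$.

### 3.3 Textbook Facts

We use three facts [13, Theorems 12.2, 23.5, 23.8], [1, Lemma 5.7]. Here $\varphi$ is proper, closed, and convex.

- **(F1) Conjugacy.** We have $\varphi^{**}=\varphi$. Also $\langle y,x\rangle-\varphi^*(y)\le\varphi(x)$, with equality exactly when $y\in\partial\varphi(x)$.
- **(F2) Optimality.** If $\psi$ is convex and differentiable and $x$ minimizes $\psi+\varphi$, then $-\nabla\psi(x)\in\partial\varphi(x)$. In particular, $x=\operatorname{prox}_{\lambda\varphi}(y)$ implies $(y-x)/\lambda\in\partial\varphi(x)$.
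- **(F3) Smoothness.** We have $f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\frac{L_f}{2}\|y'-y\|_2^2$.

## 4 Methodology

### 4.1 The Dual Problem and the Two Bounds

The dual value is $d^\star:=\sup\{d(\zeta,u,\nu):V(\zeta,u,\nu)=0\}$, where

$$
d(\zeta,u,\nu):=-f^*(\zeta)-g^*(u)-h^*(\nu),\qquad
V(\zeta,u,\nu):=A^\top\zeta+u+K^\top\nu .
$$

From an iterate $z^t=(\beta^t,\nu^t)$, Algorithm 1 of [12] computes $z^+=(\beta^+,\nu^+):=T(z^t)$ and

$$
\zeta^+:=\nabla f(A\beta^t),\qquad
u^+:=\frac{\beta^t-\beta^+}{\sigma}-A^\top\zeta^+-K^\top\nu^t,\qquad
v:=V(\zeta^+,u^+,\nu^+).
$$

It then returns one of

$$
\mathrm{LB}^t_{\rm repair}:=d(\zeta^+,u^+-v,\nu^+),\qquad
\mathrm{LB}^t_{\rm violation}:=d(\zeta^+,u^+,\nu^+)-\max_{x\in\mathcal D}\langle -v,x\rangle .
$$

Here $u^+-v=-A^\top\zeta^+-K^\top\nu^+$ is the repaired variable, called $\tilde u$ in [12], and $\mathcal D$ is a compact set containing $\operatorname{dom}P$.

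### 4.2 Validity and Convergence Rate

**Theorem 1.** *Suppose $s>0$ and $s\ge L_f\|A\|_2^2/2$. Let $z^\star=(\beta^\star,\nu^\star)$ be an optimal solution, let $z^t$ be any point with $\|z^t-z^\star\|_M\le R_z$, and put $e^t:=\|z^t-T(z^t)\|_M$.*

*(Assumption 1) If $g^*$ is $L_{g^*}$-Lipschitz, then*

$$
0\le d^\star-\mathrm{LB}^t_{\rm repair}\le\Big(R_z+\frac{L_{g^*}+\|\beta^\star\|_2}{\sqrt\sigma}\Big)e^t .
$$

*(Assumption 2) If $\mathcal D\supseteq\operatorname{dom}P$ is compact and $R_\beta:=\max_{x\in\mathcal D}\|x-\beta^\star\|_2$, then*

$$
0\le d^\star-\mathrm{LB}^t_{\rm violation}\le\Big(R_z+\frac{R_\beta}{\sqrt\sigma}\Big)e^t .
$$

**Remark 1.** Theorem 1 of [12] asserts these inequalities along a sequence of iterates, with the nonnegative term $\frac{L_f\|A\|_2^2}{2s}(e^t)^2$ added on the right. It follows by applying the statement above at each $t$, whichever method generated the sequence.

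The only auxiliary statement is the standard fact that a saddle point closes the duality gap. Appendix A includes its short proof.

**Lemma 1 (Saddle Value).** *If $z^\star$ is an optimal solution, then $d^\star=\mathcal L(\beta^\star,\nu^\star)=P(\beta^\star)<+\infty$.*

**Proof of Theorem 1.** Let $r:=z^t-z^+$. Multiplying out gives $Mr=(v,w)$, where $v$ is the violation defined above and $w:=\tau^{-1}(\nu^t-\nu^+)-K(\beta^t-\beta^+)$. By (F2), the two proximal steps say

$$
u^+\in\partial g(\beta^+),\qquad K\beta^++w\in\partial h^*(\nu^+).
\tag{3}
$$

*The tangent model.* Define $\ell(x):=d(\zeta^+,u^+,\nu^+)+\langle v,x\rangle$. Evaluating $f^*(\zeta^+)$ and $g^*(u^+)$ by the equality case of (F1) gives

$$
\ell(x)=\underbrace{f(A\beta^t)+\langle\zeta^+,Ax-A\beta^t\rangle}_{\text{tangent to }f\text{ at }A\beta^t}
+\underbrace{g(\beta^+)+\langle u^+,x-\beta^+\rangle}_{\text{tangent to }g\text{ at }\beta^+}
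+\langle\nu^+,Kx\rangle-h^*(\nu^+).
$$

Thus $\ell\le\mathcal L(\cdot,\nu^+)$. At $x=\beta^+$ the second tangent is exact, so (F3), the step-size condition, and (2) give

$$
\mathcal L(\beta^+,\nu^+)-\ell(\beta^+)\le\tfrac{L_f}{2}\|A(\beta^t-\beta^+)\|_2^2\le s\|\beta^t-\beta^+\|_2^2\le\|r\|_M^2 .
\tag{4}
$$

*The chain.* For every $x\in\mathbb R^p$,

$$
\begin{aligned}
d^\star&\le\mathcal L(\beta^+,\nu^\star)
&&\text{saddle point, Lemma 1}\\
&\le\mathcal L(\beta^+,\nu^+)+\langle w,\nu^+-\nu^\star\rangle
&&\text{subgradient of }h^*\text{ in (3)}\\
&\le\ell(x)+\langle v,\beta^+-x\rangle+\langle w,\nu^+-\nu^\star\rangle+\|r\|_M^2
&&\text{(4), and }\ell\text{ has slope }v\\
&=\ell(x)+\big\langle r,\;z^t-(x,\nu^\star)\big\rangle_M
&&(v,w)=Mr,\ \ z^++r=z^t .
\end{aligned}
$$

Now $z^t-(x,\nu^\star)=(z^t-z^\star)+(\beta^\star-x,0)$, and $\|(a,0)\|_M=\|a\|_2/\sqrt\sigma$. Cauchy–Schwarz therefore yields

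$$
d^\star-\ell(x)\le\Big(R_z+\frac{\|x-\beta^\star\|_2}{\sqrt\sigma}\Big)e^t\qquad\text{for all }x\in\mathbb R^p .
\tag{5}
$$

*Two choices of $x$.* Under Assumption 1, the repaired tuple is dual feasible and $g^*(u^+-v)\le g^*(u^+)+L_{g^*}\|v\|_2$. Hence

$$
d^\star\ge\mathrm{LB}^t_{\rm repair}\ge d(\zeta^+,u^+,\nu^+)-L_{g^*}\|v\|_2=\min_{\|x\|_2\le L_{g^*}}\ell(x).
$$

Under Assumption 2, Lemma 1 gives $\beta^\star\in\mathcal D$, and the saddle point property gives

$$
d^\star\ge\mathcal L(\beta^\star,\nu^+)\ge\ell(\beta^\star)\ge\min_{x\in\mathcal D}\ell(x)=\mathrm{LB}^t_{\rm violation}.
$$

In each case, apply (5) at a minimizing $x$. Its distance from $\beta^\star$ is at most $L_{g^*}+\|\beta^\star\|_2$ in the first case and at most $R_\beta$ in the second. $\qquad\blacksquare$

### 4.3 Comparison with the Original Proof

The table lists the intermediate results stated in Section 4.2 of [12] and what takes their place here. The comparison rests on that section; we did not consult the appendix where those results are proved.

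| Result in [12] | Content | In this proof |
|---|---|---|
| Lemma 1 | Three conjugate Bregman terms, and an exact identity for each error | Not needed. Validity follows from dual feasibility and $\ell\le\mathcal L(\cdot,\nu^+)$. |
| Lemma 2 | A surrogate for each error, in terms of the Bregman sum and $\lVert v\rVert_2$ | A choice of $x$ in (5). |
| Lemma 3(a) | $\lVert v\rVert_2\le e^t/\sqrt\sigma$ | Not needed. The factor $1/\sqrt\sigma$ is read from the top-left block of $M$. |
| Lemma 3(b) | The Bregman sum is bounded by differences of squared distances | Inequality (4) and the four-line chain. |
| Lemma 3(c) | Those differences are converted into a residual bound | Not needed. The chain already ends in an inner product with $r$. |

No quadratic term arises because the linearization error $\|r\|_M^2$ in (4) is exactly what turns $z^+$ into $z^t$ in the last line of the chain. The same saving could be extracted from Lemma 3(b) of [12] by retaining its negative quadratic part.

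## 5 A Tight Example

A one-dimensional instance shows that the short argument loses nothing to first order. Take $f=0$, $A=K=1$, $\sigma=1$, and $\tau=1/2$. Let $g$ and $h$ be the indicator functions of $\mathcal D=[-3,3]$ and $(-\infty,2]$, respectively. Then $g^*(u)=3|u|$, and $h^*(\nu)=2\nu$ on its domain $\nu\ge0$. The point $z^\star=(1,0)$ is optimal, with $d^\star=0$, $L_{g^*}=3$, and $R_\beta=4$.

For $0<\varepsilon\le1$, let $z^t=(2+2\varepsilon,\varepsilon)$ and $R_z=\|z^t-z^\star\|_M=\sqrt{1+2\varepsilon+2\varepsilon^2}$. One step gives

$$
z^+=(2+\varepsilon,\varepsilon),\qquad \zeta^+=u^+=0,\qquad v=e^t=\varepsilon,\qquad
\mathrm{LB}^t_{\rm repair}=\mathrm{LB}^t_{\rm violation}=-5\varepsilon .
$$

Both errors equal $5\varepsilon$, and Theorem 1 bounds both by $(R_z+4)\varepsilon$. The ratio tends to $1$ as $\varepsilon\to0$. Hence none of $R_z$, $R_\beta$, $L_{g^*}$, and $\|\beta^\star\|_2$ in the bounds can be multiplied by a constant smaller than one.

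## 6 Conclusion

Both safe lower bounds of Pivi, Liu, and Lodi are governed by the tangent model that a Condat–Vũ step already computes. Inequality (5) limits how far this model can fall below the optimal value at any point. Evaluating it at two points recovers both of their rates, with a sharp linear term and no quadratic term.

## References

1. A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
2. A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming*, 159:253–287, 2016.
3. L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 158:460–479, 2013.
4. D. Davis. Convergence rate analysis of primal-dual splitting schemes. *SIAM Journal on Optimization*, 25:1912–1943, 2015.
5. C. Dünner, S. Forte, M. Takáč, and M. Jaggi. Primal-dual rates and certificates. In *ICML*, 2016.
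6. B. Grimmer and A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.
7. B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM Journal on Imaging Sciences*, 5:119–149, 2012.
8. H. Lu and J. Yang. On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061, 2022.
9. H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.
10. A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.
11. A. Neumaier and O. Shcherbina. Safe bounds in linear and mixed-integer linear programming. *Mathematical Programming*, 99:283–296, 2004.
12. F. Pivi, J. Liu, and A. Lodi. First-order primal-dual repairs for scalable branch and bound. arXiv:2610.26509, 2026.
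13. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
14. B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Advances in Computational Mathematics*, 38:667–681, 2013.

## Appendix A: Proof of Lemma 1

Since $h^{**}=h$, we have $P(\beta^\star)=\sup_\nu\mathcal L(\beta^\star,\nu)=\mathcal L(\beta^\star,\nu^\star)$, which is finite. Whenever $V(\zeta,u,\nu)=0$, applying (F1) to $f$ and $g$ gives

$$
d(\zeta,u,\nu)=d(\zeta,u,\nu)+\langle V(\zeta,u,\nu),\beta^\star\rangle\le\mathcal L(\beta^\star,\nu)\le\mathcal L(\beta^\star,\nu^\star).
$$

Now take the feasible tuple $\nu=\nu^\star$, $\zeta=\nabla f(A\beta^\star)$, $u=-A^\top\zeta-K^\top\nu^\star$. Because $\beta^\star$ minimizes $\mathcal L(\cdot,\nu^\star)$, (F2) gives $u\in\partial g(\beta^\star)$. Both inequalities are then equalities, so $d^\star=\mathcal L(\beta^\star,\nu^\star)$. $\qquad\blacksquare$
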